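# Sparsity versus Accuracy for Non-Parametric Choice Models under Exchangeable Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rankings are needed to approximate an arbitrary non-parametric choice model on $n$ products to accuracy $\epsilon$. Existing estimation methods guarantee a number of order $\epsilon^{-2}$. We determine the worst-case number for every $\epsilon$, up to a factor polynomial in $n$, when the error is an $\ell_q$-norm with $1\le q\le2$ and the probability of displaying an assortment depends only on its size. For uniformly random assortments, the exponent of $1/\epsilon$ is $2$ while $\epsilon=2^{-o(n)}$. It then follows an explicit curve, strictly below $2$, that ends at $1$ when $\epsilon=2^{-n}$. Maximum likelihood admits no such gain: on the same assortments, KL divergence $\epsilon^2$ requires $\min\{\epsilon^{-2},2^n\}$ rankings, up to polynomial factors. For the maximum error over all assortments, we obtain bounds that match in the same sense when $\epsilon\le2^{-0.537n}$.

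## 1 Introduction

A non-parametric choice model describes a market by a probability distribution over rankings of the products. Since there are factorially many rankings, estimation methods work with distributions supported on a few of them. The size of the support, called the sparsity, governs the cost of storing the model and of predicting demand with it.

Ho-Nguyen and Kılınç-Karzan [9] analyze a primal and a dual estimation method that add one ranking per iteration. Their $O(1/\sqrt T)$ error bounds for norm minimization give models with $O(\epsilon^{-2})$ rankings, which they interpret as a trade-off between simplicity and accuracy. Carathéodory's theorem, meanwhile, gives an exact fit with about $2^n$ rankings, up to a polynomial factor. We ask how far the smaller of these two bounds is from the truth. The answer depends on whether the model is fitted in a norm or by maximum likelihood.

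**Related literature.** Farias et al. [7], van Ryzin and Vulcano [16] and Bertsimas and Mišić [2] estimate ranking models by exact fitting, maximum likelihood and $\ell_1$-minimization, respectively. The framework of [9] treats all three as distance minimization.

The work closest to ours concerns compression. Chierichetti et al. [5] show that $O(n/\epsilon^2)$ rankings suffice for all assortments at once, and that $\Omega(n^2)$ bits are needed for constant total variation error. Chierichetti et al. [4] extend the lower bound to the maximum norm through the itemset sketching bounds of Liberty et al. [11]. Those bounds use spectral properties of conjunctions, as does Kasiviswanathan et al. [10]. They exhibit an essentially quadratic dependence on $1/\epsilon$ when $1/\epsilon$ is polynomial in $n$. Mirrokni et al. [14] prove that $\epsilon^{-2}$ is optimal for general polytopes, using Hadamard and random matrices. These results do not determine the trade-off for $n$ products at all accuracies.

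We borrow several techniques. Bounding sparsity from below by covering numbers reverses a classical argument of Maurey; see Vijaykumar [17]. Reis and Rothvoss [15] derive sparse convex combinations from partial colorings. Hayakawa et al. [8] match a low-rank part of the data exactly and control the remainder. The constant $2/\sqrt3$ below is the one found by Matoušek et al. [13] for the hereditary discrepancy of subcubes.

**Our contributions.** Our main result, Theorem 3.1, identifies the optimal sparsity with one explicit binomial coefficient, up to a factor polynomial in $n$. It covers every accuracy, every $q\in[1,2]$, and every display distribution that treats the products symmetrically. For uniformly random assortments, the exponent $2$ of [9] can be improved exactly when the accuracy is exponentially small in $n$. When each assortment omits $n^{1-\gamma}$ random products, the exponent is $2/(1+\gamma)$ already at polynomial accuracy.

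Theorem 3.2 shows that KL divergence behaves differently. For uniformly random assortments, the better of sampling and Carathéodory's theorem is optimal at every accuracy, up to polynomial factors.

Theorem 3.3 improves on $\epsilon^{-2}$ at exponential accuracy for arbitrary assortments and all $\ell_q$-norms. It also determines the optimal sparsity for the maximum error over all assortments when $\epsilon\le2^{-0.537n}$. We do not determine the whole curve for $q>2$.

**Notation.** Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $f\lesssim g$ if $f\le n^Cg$ for an absolute constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The function $H$ is the binary entropy in bits. The symbol $\mathbb E_{|S|=b}$ denotes the average over all $b$-subsets of $[n]$, and $\mathbb 1$ denotes an indicator.

## 2 Data and Model

The firm sells the products in $[n]$, and item $0$ is the no-buy option. When an assortment $S\subseteq[n]$ is displayed, a consumer with ranking $\sigma$ of $\{0\}\cup[n]$ picks the best item of $S\cup\{0\}$. Set $a_{iS}(\sigma)=1$ if that item is $i$, and $a_{iS}(\sigma)=0$ otherwise.

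Let $A$ be the matrix with columns $a(\sigma)$. It has $N=(n+1)2^n$ rows. The convex hull $X$ of its columns consists of the choice probability vectors $A\lambda$, where $\lambda$ is a distribution over rankings. A point of $X$ is *$s$-sparse* if it is a convex combination of at most $s$ columns.

Assortments are displayed according to a distribution $\nu$. We measure fit by

$$D_q(x,p)=\Big(\mathbb E_{S\sim\nu}\sum_i|x_{iS}-p_{iS}|^q\Big)^{1/q},\qquad D_{\rm KL}(x,p)=\mathbb E_{S\sim\nu}\sum_ip_{iS}\ln\frac{p_{iS}}{x_{iS}}.$$

The distance $D_\infty$ is the largest value of $|x_{iS}-p_{iS}|$ with $\nu(S)>0$. When $\nu$ is uniform on a list of assortments, these are the distances of [9], normalized by the length of the list.

We call $\nu$ *exchangeable* if $\nu(S)=w_{|S|}/\binom n{|S|}$ for a probability vector $(w_0,\dots,w_n)$. We call it *uniform* if $\nu(S)=2^{-n}$ for all $S$.

Let $s_q(\epsilon)$ be the least $s$ such that every $p\in X$ has an $s$-sparse $x$ with $D_q(x,p)\le\epsilon$. Define $s_{\rm KL}(\epsilon)$ likewise. By the triangle inequality, $s_q(\epsilon)$ rankings also suffice for an $\epsilon$-optimal solution of $\min_{x\in X}D_q(x,p)$ when $p\notin X$. Conversely, a lower bound on sparsity bounds the iteration count of every method that adds one ranking per iteration. This includes the dynamic setting of [9], even if every data update equals $p$.

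## 3 Sparse Approximation of a Non-Parametric Choice Model

A consumer who prefers exactly the products in $U$ to the no-buy option buys nothing from $S$ precisely when

$$J(S,U):=\mathbb 1(S\cap U=\emptyset)$$

equals one. Our bounds are expressed through the spectrum of $J$.

Call a triple of integers $(u,b,k)$ *admissible* if $0\le k\le\min\{u,b\}$ and $u+b\le n$. For such a triple, put

$$\tau_k(u,b)=\left(\frac{\binom{n-u-k}{b-k}\binom{n-b-k}{u-k}}{\binom nu\binom nb}\right)^{1/2},\qquad m_k=\binom nk-\binom n{k-1}.\tag{1}$$

These are the normalized singular values, and their multiplicities, of the block of $J$ with $|S|=b$ and $|U|=u$; see Appendix A. Note that $m_k\ge\binom nk/(n+1)$ and $\tau_k\ge2^{-n}$. Also, $\tau_0=\binom{n-u}b/\binom nb$ is the probability that random sets of sizes $u$ and $b$ are disjoint.

For exchangeable $\nu$ and $0\le k\le n/2$, define

$$\theta_k=\max_{u,b:\ (u,b,k)\text{ admissible}}w_b^{1/q}\,\tau_k(u,b),\qquad k(\epsilon)=\max\{k:\theta_k\ge\epsilon\}.\tag{2}$$

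Here $w_b^{1/\infty}=\mathbb 1(w_b>0)$, and $k(\epsilon)=0$ if no $k$ qualifies. The proofs for this section are in Appendix B.

### 3.1 Hard Instances

One construction gives all of our lower bounds. We start with a population in which each consumer accepts a uniformly random set of $u$ products. We then perturb the frequencies of these sets in a random direction within the $k$-th singular subspace of $J$.

**Proposition 3.1.** *There is an absolute constant $c_0>0$ with the following property. For every admissible $(u,b,k)$ with $k\ge1$, there is $p\in X$ such that $p_{0S}\le2\tau_0(u,b)$ whenever $|S|=b$, and*

$$\mathbb E_{|S|=b}\big|p_{0S}-\min\{x_{0S},2\tau_0(u,b)\}\big|>\frac{\tau_k(u,b)}{40\sqrt n}$$

*for every $s$-sparse $x\in X$ with $s\le c_0m_k/(n\ln n)$.*

The approximating model may use any rankings and any weights. Only its no-buy probabilities are tested.

### 3.2 Norm Minimization

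For $q\le2$, these instances are the hardest ones up to polynomial factors.

**Theorem 3.1.** *Suppose that $\nu$ is exchangeable and $1\le q\le2$. Then for every $\epsilon>0$,*

$$s_q(\epsilon)\asymp\binom n{k(\epsilon)}.$$

*The lower bound also holds for $2<q\le\infty$.*

Thus one ranking is needed for each direction whose weighted singular value exceeds $\epsilon$. The remaining directions are far more numerous, but together they cost only a polynomial factor. The reason is that $\binom nk\theta_k^2$ is non-increasing in $k$, which we prove in Appendix A.

**Remark 3.1.** Our upper bounds for norms delete rankings from a given model and reweight the others. They can therefore be applied to the output of either method of [9]. They bound the size of the final model, and we make no claim that they reduce the number of iterations needed to find it.

### 3.3 Maximum Likelihood

KL divergence penalizes errors on small probabilities more heavily than a norm does. In Proposition 3.1, the no-buy probabilities are at most $2\tau_0$. For a suitable $u$, this cancels the gain that norms enjoy.

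**Theorem 3.2.** *For every $\nu$, we have $s_{\rm KL}(\epsilon)\le n/\epsilon+n+1$. For exchangeable $\nu$ and every $b$,*

$$s_{\rm KL}(\epsilon)\gtrsim\min\Big\{\frac{w_b}\epsilon,\binom nb\Big\}.$$

*Consequently, for $0<\epsilon\le1$, we have $s_{\rm KL}(\epsilon)\asymp\min\{1/\epsilon,2^n\}$ if $\nu$ is uniform, and $s_{\rm KL}(\epsilon)\asymp\min\{1/\epsilon,\binom nb\}$ if $w_b=1$.*

The upper bound is the classical analysis of the add-one estimator. The content of the theorem is that this bound stays tight until it meets Carathéodory's.

### 3.4 Arbitrary Assortments and the Maximum Norm

For $0\le r<1$, define

$$g(r)=\frac{1-r}{1-r+r^2},\qquad\delta(r)=\frac{r^2(2-r)}{(1-r)(1-r+r^2)}.$$

**Theorem 3.3.** *Let $0<\epsilon\le1$.*

*(a) For every $\nu$ and every $q\in[1,\infty]$, we have $s_q(\epsilon)\lesssim(2/\sqrt3)^n/\epsilon$.*

*(b) For every $\rho>0$, there are $c>0$ and $n_0$ such that $s_q(\epsilon)\le2^{-cn}\epsilon^{-2}$ for all $n\ge n_0$, all $\epsilon\le2^{-\rho n}$, all $\nu$ and all $q\in[1,\infty]$.*

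*(c) Suppose that $\nu$ is uniform and $q=\infty$. Then $s_\infty(\epsilon)\asymp\binom n{k(\epsilon)}$ for all $\epsilon\le2^{-0.537n}$. Explicitly, for $2-\sqrt3\le r<(3-\sqrt5)/2$,*

$$s_\infty(\epsilon)\asymp2^{H(\delta(r))n}\quad\text{at}\quad\epsilon=\big(r^{\delta(r)}g(r)\big)^n.$$

*At $r=2-\sqrt3$ this matches (a), so the base $2/\sqrt3$ cannot be lowered.*

Part (a) is essentially the discrepancy bound of [13], transferred to rankings.

To compare the two kinds of distance, recall that KL divergence $\epsilon^2$ implies $\ell_1$-error $O(\epsilon)$ by Pinsker's inequality. Take uniform $\nu$, large $n$ and $\epsilon=2^{-n/2}$. Then $2^{0.71n}$ rankings give accuracy $\epsilon$ in every $\ell_q$-norm, whereas KL divergence $\epsilon^2$ requires $2^n/n^{O(1)}$ rankings.

## 4 Examples

We evaluate Theorem 3.1 for two display distributions; the calculations are in Appendix C. The first is the uniform one. Put $\Lambda(x,y)=xH(y/x)$, with $\Lambda(0,0)=0$. For $0\le\delta\le1/2$, let

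$$E_q(\delta)=\min_{\substack{\alpha,\beta\ge\delta\\ \alpha+\beta\le1}}\left\{\frac{1-H(\beta)}q+\frac{H(\alpha)+H(\beta)-\Lambda(1-\alpha-\delta,\beta-\delta)-\Lambda(1-\beta-\delta,\alpha-\delta)}2\right\}.$$

**Corollary 4.1.** *Let $\nu$ be uniform, fix $q\in[1,2]$, and let $n\to\infty$.*

*(a) If $\epsilon=2^{-o(n)}\le1$, then $\epsilon^{-2+o(1)}\lesssim s_q(\epsilon)\lesssim\epsilon^{-2}$.*

*(b) If $\epsilon=2^{-\rho n}$ with $\rho\in(0,1]$ fixed, then $s_q(\epsilon)=2^{(H(\delta)+o(1))n}$, where $\delta$ is the unique solution of $E_q(\delta)=\rho$.*

For $q=2$, the formula gives the following rounded values.

| $\rho$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Exponent of $1/\epsilon$, namely $H(\delta)/\rho$ | 1.62 | 1.52 | 1.38 | 1.22 | 1 |

The second example is a firm that displays its whole catalogue apart from random stock-outs.

**Corollary 4.2.** *Fix $\gamma\in(0,1)$, $t>0$ and $q\in[1,2]$. Suppose that each assortment omits a uniformly random set of $\lceil n^{1-\gamma}\rceil$ products, and let $\epsilon=n^{-t}$. Then for all sufficiently large $n$,*

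$$s_q(\epsilon)\asymp\epsilon^{-2/(1+\gamma)}.$$

The polynomial hidden in $\asymp$ does not depend on $t$ or $\gamma$, so this is a polynomial improvement over $\epsilon^{-2}$ for large $t$. Both corollaries describe growth in $n$. For small catalogues, such as $n=10$ in the experiments of [9], the hidden factors dominate.

## A The Spectrum of Disjointness

The first lemma belongs to the classical theory of the Johnson scheme [6]. We include a proof to fix the normalization.

**Lemma A.1.** *Let $u+b\le n$. For $0\le k\le\min\{u,b\}$, there are $\mathbb R^{m_k}$-valued maps $\phi_k$ on $b$-sets and $\psi_k$ on $u$-sets such that*

$$J(S,U)=\sum_k\tau_k(u,b)\,\langle\phi_k(S),\psi_k(U)\rangle.\tag{3}$$

*The coordinate functions of all the $\phi_k$ together are orthonormal under $\mathbb E_{|S|=b}$, and $\phi_0=1$. For each permutation $\omega$ of $[n]$, there is an orthogonal matrix $Q_{k,\omega}$ with $\phi_k(\omega S)=Q_{k,\omega}\phi_k(S)$. In particular, $\|\phi_k(S)\|_2^2=m_k$ for all $S$. The same statements hold for the $\psi_k$.*

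*Proof.* We first use the counting inner product. Let $R$ map functions on $j$-sets to functions on $(j+1)$-sets by $(Rh)(S)=\sum_{i\in S}h(S\setminus\{i\})$. On $j$-sets, a direct count gives $R^*R-RR^*=(n-2j)\,\mathrm{Id}$. Hence $R$ is injective for $j<n/2$. For $k\le n/2$, the kernel $V_k$ of $R^*$ on $k$-sets therefore has dimension $m_k$.

For $h\in V_k$, induction on $l$ gives $R^*R^lh=l(n-2k-l+1)R^{l-1}h$. Put $h_j=R^{j-k}h/(j-k)!$, so that $h_j(S)$ is the sum of $h$ over the $k$-subsets of $S$. It follows that

$$\|h_j\|^2=\binom{n-2k}{j-k}\|h\|^2,$$

and that the spaces $\{h_j:h\in V_k\}$ are orthogonal for different $k$. These spaces are permutation invariant. Counting dimensions shows that those with $k\le\min\{j,n-j\}$ span all functions on $j$-sets.

For $|S|=b$,

$$\sum_{|U|=u}J(S,U)h_u(U)=\binom{n-b-k}{u-k}h_{n-b}([n]\setminus S).$$

This vanishes for $k>b$. For $k\le\min\{u,b\}$, it shows that $J$ acts on the $k$-th space as a multiple of an isometry, and that the images are invariant and mutually orthogonal. The squared multiple is

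$$\binom{n-b-k}{u-k}^2\binom{n-2k}{b-k}\Big/\binom{n-2k}{u-k}=\binom{n-b-k}{u-k}\binom{n-u-k}{b-k}.$$

Passing to probability measures divides this by $\binom nu\binom nb$. Choosing orthonormal bases gives (3), and invariance gives $Q_{k,\omega}$. Finally, $\|\phi_k(S)\|_2^2$ is independent of $S$ and has mean $m_k$. ∎

Put $W_k(u,b)=\binom nk\tau_k(u,b)^2$. Expanding the factorials in (1) gives

$$W_k(u,b)=\tau_0(u,b)\,\frac{\binom uk\binom{n-u-k}{b-k}}{\binom{n-k}b}.\tag{4}$$

**Lemma A.2.** *Fix $b$ and $1\le k\le\min\{b,n-b\}$. With $u$ ranging over admissible values,*

$$\text{(i)}\ \ \max_uW_k(u,b)\le\max_uW_{k-1}(u,b),\qquad\text{(ii)}\ \ \sum_u\frac{W_k(u,b)}{\tau_0(u,b)}=\frac{n-k+1}{b+1}\ge1.$$

*Proof.* Part (ii) follows from (4) and the identity $\sum_u\binom uk\binom{n-k-u}{b-k}=\binom{n-k+1}{b+1}$.

For (i), let $u$ maximize $W_k(\cdot,b)$. Put $\xi=n-u-b+1\ge1$ and $\zeta=b-k+1\ge1$, and note that $n-u+1\ge\xi+\zeta$. If $u>k$, then (4) gives

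$$1\le\frac{W_k(u,b)}{W_k(u-1,b)}=\frac u{u-k}\cdot\frac\xi{n-u+1}\cdot\frac\xi{\xi+\zeta-1}\le\frac u{u-k}\cdot\frac\xi{\xi+\zeta}.$$

Thus $u/k\le(\xi+\zeta)/\zeta$, which also holds when $u=k$. Using (4) again,

$$\frac{W_k(u,b)}{W_{k-1}(u-1,b)}=\frac{1-b/(n-u+1)}{1-b/(n-k+1)}\cdot\frac{u\zeta}{k(\xi+\zeta)}\cdot\frac\xi{\xi+\zeta-1}.$$

Each of the three factors is at most one. ∎

By (i), $\binom nk\theta_k^2$ is non-increasing in $k$ for every $q\in[1,\infty]$. Since $\binom n{k+1}\le n\binom nk$, the definition of $k(\epsilon)$ yields

$$\binom nk\theta_k^2\le n\binom n{k(\epsilon)}\epsilon^2\qquad\text{for }k(\epsilon)<k\le n/2.\tag{5}$$

For $c\ge1$, either $k(\epsilon/c)=k(\epsilon)$ or we may apply (5) with $k=k(\epsilon/c)$. In both cases,

$$\binom n{k(\epsilon/c)}\le nc^2\binom n{k(\epsilon)}.\tag{6}$$

## B Proofs for Section 3

### B.1 The Hard Instances

*Proof of Proposition 3.1.* Write $m=m_k$, $\phi=\phi_k$, $\psi=\psi_k$ and $\eta=\tau_k/(40\sqrt n)$. Let $G$ be a standard Gaussian vector in $\mathbb R^m$.

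*Construction.* Each $\langle G,\psi(U)\rangle$ has variance $m$. Let $\mathcal E$ be the event that $|\langle G,\psi(U)\rangle|\le2\sqrt{mn}$ for all $u$-sets $U$. Its probability is at least $1-2^{n+1}e^{-2n}>1/2$.

For each $U$, fix a ranking $\sigma_U$ that lists $U$, then $0$, then the other products. On $\mathcal E$, set

$$\lambda(\sigma_U)=\binom nu^{-1}\left(1+\frac{\langle G,\psi(U)\rangle}{2\sqrt{mn}}\right).$$

These weights lie in $[0,2/\binom nu]$. They sum to one because $\psi$ has mean zero for $k\ge1$. Hence $p=A\lambda$ belongs to $X$, and $p_{0S}\le2\tau_0$ for $|S|=b$. By (3),

$$p_{0S}=\tau_0+\frac{\tau_k}{2\sqrt{mn}}\langle G,\phi(S)\rangle.\tag{7}$$

*Anti-concentration.* We claim that every function $f$ on $b$-sets satisfies

$$\mathbb P\Big[\mathbb E_{|S|=b}|\langle G,\phi(S)\rangle-f(S)|\le\sqrt m/10\Big]\le n!\,e^{-m}.\tag{8}$$

This is a weak form of Ball's volume bound for subspaces of $L_1$ [1], and symmetry gives a short proof.

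For independent uniform $b$-sets $S_1,\dots,S_m$, expanding the determinant and using orthonormality gives $\mathbb E\det[\phi(S_1),\dots,\phi(S_m)]^2=m!$. Fix sets for which the squared determinant is at least $m!$. By Lemma A.1, the same holds for $\omega S_1,\dots,\omega S_m$, for every permutation $\omega$. The Gaussian vector $(\langle G,\phi(\omega S_j)\rangle)_{j\le m}$ therefore has density at most $(2\pi)^{-m/2}(m!)^{-1/2}$.

For uniformly random $\omega$, each $\omega S_j$ is uniform. So on the event in (8), some $\omega$ satisfies

$$\sum_j|\langle G,\phi(\omega S_j)\rangle-f(\omega S_j)|\le m^{3/2}/10.$$

An $\ell_1$-ball of this radius has volume $(m^{3/2}/5)^m/m!$. Using $m!\ge(m/e)^m$, the probability for a fixed $\omega$ is at most

$$\frac{(m^{3/2}/5)^m}{(2\pi)^{m/2}(m!)^{3/2}}\le\left(\frac{e^{3/2}}{5\sqrt{2\pi}}\right)^m\le e^{-m}.$$

A union bound over $\omega$ proves (8).

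*Counting.* Let $s=\lfloor c_0m/(n\ln n)\rfloor$. If $s=0$, any $G\in\mathcal E$ will do, so assume $s\ge1$. The simplex of $s$ weights has an $\eta$-net in $\ell_1$ of size at most $(3/\eta)^s$. Hence there is a family $\mathcal F$ of at most $(3(n+1)!/\eta)^s$ functions such that, for each $s$-sparse $x$, the function $S\mapsto\min\{x_{0S},2\tau_0\}$ is uniformly within $\eta$ of a member of $\mathcal F$.

Since $\tau_k\ge2^{-n}$, we have $\ln(2\,n!\,|\mathcal F|)=O(sn\ln n)$. This is at most $m$ when $c_0$ is small enough. By (7), (8) and a union bound, some $G\in\mathcal E$ has $\mathbb E_{|S|=b}|p_{0S}-f(S)|>2\eta$ for every $f\in\mathcal F$. The triangle inequality finishes the proof. ∎

### B.2 Deleting Rankings

We use the partial coloring theorem of Lovett and Meka [12], in the following form obtained by letting their tolerance tend to zero.

*If $v_1,\dots,v_M\in\mathbb R^d$ and $c_1,\dots,c_M\ge0$ satisfy $\sum_je^{-c_j^2/16}\le d/16$, then some $z\in[-1,1]^d$ has at least $d/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle v_j,z\rangle|\le c_j\|v_j\|_2$ for all $j$.*

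For a set $I$ of rankings, let $A_I$ be the corresponding column submatrix of $A$.

**Lemma B.1.** *Let $d_0\ge64$ be an integer, let $B\ge0$, and let $\kappa\in\{1/2,1\}$. Suppose that for every set $I$ of $d\ge d_0$ rankings, there is a matrix $L$ of rank at most $d/32$ such that the vector $\varrho$ of Euclidean row norms of $A_I-L$ satisfies $D_q(\varrho,0)\le Bd^{1-\kappa}$. Then*

$$s_q(\epsilon)\lesssim d_0+(B/\epsilon)^{1/\kappa}.$$

*Proof.* Let $\lambda$ have support size $s\ge2d_0$. Let $I$ consist of the $d=\lfloor s/2\rfloor$ lightest rankings in its support. Each has weight at most $1/d$.

Apply the partial coloring theorem to two groups of vectors. The first consists of $\lambda_I$ and a basis of the row space of $L\,\mathrm{diag}(\lambda_I)$, with $c_j=0$. The second consists of the $N$ rows of $(A_I-L)\,\mathrm{diag}(\lambda_I)$, with $c_j=4\sqrt{\ln N}$. The hypothesis holds because $d/32+2\le d/16$.

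Replacing $z$ by $-z$ if necessary, at least $d/4$ coordinates equal $-1$. Set $\lambda'(\sigma)=(1+z_\sigma)\lambda(\sigma)$ on $I$, and keep the other weights. Then $\lambda'$ is a distribution. Since $d\ge s/3$, its support has size at most $11s/12$.

The matrix $L$ annihilates the change in weights. Each coordinate of $A(\lambda'-\lambda)$ is therefore at most $4\sqrt{\ln N}\,\varrho_{iS}/d$ in absolute value, and

$$D_q(A\lambda',A\lambda)\le12\sqrt{\ln N}\,Bs^{-\kappa}.$$

Repeat this step until the support has size at most a given $T\ge2d_0$. The errors are dominated by a geometric series with sum $O(\sqrt n\,BT^{-\kappa})$. Choosing $T$ to make this at most $\epsilon$ proves the lemma. ∎

To apply the lemma, we express $A$ through $J$. Let $U_i$ be the set of products that $\sigma$ ranks above item $i$. Then $a_{0S}(\sigma)=J(S,U_0)$. If product $i$ is ranked below $0$, then $a_{iS}(\sigma)=0$. Otherwise, $a_{iS}(\sigma)=J(S,U_i)-J(S,U_i\cup\{i\})$. In every case,

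$$a_{iS}(\sigma)=\sum_Uc_{i\sigma}(U)J(S,U),\qquad\sum_U|c_{i\sigma}(U)|\le2,\tag{9}$$

with coefficients that do not depend on $S$. The blocks of $J$ with $u+b>n$ vanish, and all others are described by (3).

### B.3 The Three Theorems

*Proof of Theorem 3.1.* For the lower bound, let $q\in[1,\infty]$ and $k=k(40\sqrt n\,\epsilon)$. Suppose that $k\ge1$. Choose $(u,b)$ attaining $\theta_k$, and take $p$ from Proposition 3.1. Truncating $x_{0S}$ at $2\tau_0$ cannot move it away from $p_{0S}$. So every $x$ covered by the proposition satisfies

$$D_q(x,p)\ge w_b^{1/q}\,\mathbb E_{|S|=b}|x_{0S}-p_{0S}|>\frac{\theta_k}{40\sqrt n}\ge\epsilon.$$

Hence $s_q(\epsilon)\gtrsim\binom nk$, which is trivial when $k=0$. By (6), $\binom nk\gtrsim\binom n{k(\epsilon)}$.

For the upper bound, let $q\le2$ and $\ell=k(\epsilon)$. Given a set $I$ of $d$ rankings, form $L$ by substituting (3) into (9) and keeping the terms with $k\le\ell$. Since $\sum_{k\le\ell}m_k=\binom n\ell$, summing over $i$, $u$ and $b$ shows that $L$ has rank at most $(n+1)^3\binom n\ell$.

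For fixed $U$, the discarded part of (3) has mean square $\sum_{k>\ell}m_k\tau_k(u,b)^2$ over $b$-sets. By (9) and (5), for every $i$ and $b$,

$$w_b^{2/q}\,\mathbb E_{|S|=b}\,\varrho_{iS}^2\le4d\sum_{\ell<k\le n/2}\binom nk\theta_k^2\le4dn^2\binom n\ell\epsilon^2.$$

The triangle inequality and $q\le2$ now give

$$D_q(\varrho,0)\le\sum_{i,b}w_b^{1/q}\big(\mathbb E_{|S|=b}\,\varrho_{iS}^2\big)^{1/2}\le2(n+1)^3\binom n\ell^{1/2}\epsilon\sqrt d.$$

Apply Lemma B.1 with $\kappa=1/2$ and $d_0=32(n+1)^3\binom n\ell$. ∎

*Proof of Theorem 3.2.* For the upper bound, let $p=A\lambda$ and draw $T$ independent rankings from $\lambda$. Add $n+1$ rankings, one with each item on top, and let $x$ be the equally weighted average of all these columns. For $i\in S\cup\{0\}$, we have $x_{iS}\ge(K+1)/(T+n+1)$, where $K$ is binomial with parameters $T$ and $p_{iS}$.

When $p_{iS}>0$, we have $\mathbb E[1/(K+1)]\le1/((T+1)p_{iS})$. Jensen's inequality therefore gives

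$$\mathbb E\,D_{\rm KL}(x,p)\le\ln\frac{T+n+1}{T+1}\le\frac n{T+1}.$$

Take $T=\lfloor n/\epsilon\rfloor$.

For the lower bound, let $k$ be the largest integer with

$$1\le k\le\min\{b,n-b\}\qquad\text{and}\qquad\binom nk\le\frac{w_b}{12800\,n(n+1)\epsilon}.$$

If there is none, then $\min\{w_b/\epsilon,\binom nb\}\lesssim1$ and the claim is trivial. Otherwise, maximality gives $\binom nk\gtrsim\min\{w_b/\epsilon,\binom nb\}$.

By Lemma A.2(ii), some $u$ satisfies $\tau_k^2/\tau_0\ge1/\big((n+1)\binom nk\big)$. Take $p$ from Proposition 3.1, and put $\tilde x_S=\min\{x_{0S},2\tau_0\}$. KL divergence dominates $\sum_i(\sqrt{p_{iS}}-\sqrt{x_{iS}})^2$, so for $|S|=b$,

$$\sum_ip_{iS}\ln\frac{p_{iS}}{x_{iS}}\ge\big(\sqrt{p_{0S}}-\sqrt{\tilde x_S}\big)^2\ge\frac{(p_{0S}-\tilde x_S)^2}{8\tau_0}.$$

Every $x$ covered by the proposition thus has $D_{\rm KL}(x,p)>w_b\tau_k^2/(12800\,n\tau_0)\ge\epsilon$. Hence $s_{\rm KL}(\epsilon)\gtrsim\binom nk$.

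For uniform $\nu$, use $b=\lfloor n/2\rfloor$, for which $w_b\ge1/(n+1)$. The remaining upper bounds follow from Carathéodory's theorem, applied to the rows with $\nu(S)>0$. ∎

*Proof of Theorem 3.3.* For any $\nu$ and $q$, the distance $D_q$ is at most $n+1$ times the largest error over all rows. It therefore suffices to treat uniform $\nu$ and $q=\infty$.

*Step 1: a spectral upper bound.* Let

$$Z=\sum_{(u,b,k)\text{ admissible}}m_k\min\{1,\tau_k(u,b)/\epsilon\}.$$

The triple $(0,0,0)$ shows that $Z\ge1$. We prove that $s_\infty(\epsilon)\lesssim Z$.

Fix a set $I$ of $d\ge64(n+1)Z$ rankings. In (3) and (9), the terms with $\tau_k\ge\epsilon$ form a matrix $L_0$ of rank at most $(n+1)Z\le d/64$.

The remaining terms of $J$ can be written as $\langle f(S),y(U)\rangle$. To form $f(S)$, concatenate the vectors $\sqrt{\tau_k}\,\phi_k(S)$ over the remaining triples, using zeros when $b\ne|S|$. Form $y(U)$ from the $\psi_k$ in the same way. Both vectors have squared norm at most $\epsilon Z$.

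The rows of $A_I-L_0$ belonging to item $i$ therefore form a product $FY_i$. The rows of $F$ have norm at most $\sqrt{\epsilon Z}$, and the $d$ columns of $Y_i$ have norm at most $2\sqrt{\epsilon Z}$.

Remove the $j=\lfloor d/(64(n+1))\rfloor$ leading singular components of each $Y_i$. The remainder has operator norm at most

$$\|Y_i\|_{\rm Frob}/\sqrt{j+1}\le16\sqrt{(n+1)\epsilon Z}.$$

Add the removed components, multiplied by $F$, to $L_0$. The resulting matrix $L$ has rank at most $d/32$, and each row of $A_I-L$ has norm at most $16\sqrt{n+1}\,\epsilon Z$. Lemma B.1 with $\kappa=1$ gives $s_\infty(\epsilon)\lesssim Z$.

*Step 2: comparison with a tensor power.* For $\alpha,\beta\in[0,1]$ with $\alpha\beta<1$, let

$$M=\begin{pmatrix}\sqrt{(1-\alpha)(1-\beta)}&\sqrt{\alpha(1-\beta)}\\ \sqrt{(1-\alpha)\beta}&0\end{pmatrix}.$$

Write its singular values as $\mu$ and $r\mu$, with $0\le r\le1$, and put $v=\sqrt{\alpha\beta}$. The Frobenius norm and the determinant give

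$$\mu^2(1+r^2)=1-v^2,\qquad\mu^2r=v\sqrt{(1-\alpha)(1-\beta)}\le v(1-v).$$

Dividing yields $v\ge r/(1-r+r^2)$, so $r<1$. Substituting into the first identity gives $\mu\le g(r)$. For each $r\in[0,1)$, equality holds at $\alpha=\beta=r/(1-r+r^2)$.

Index the rows and columns of $M^{\otimes n}$ by sets $S$ and $U$. Its block with $|S|=b$ and $|U|=u$ has nonzero singular values $\sqrt{P_\alpha(u)P_\beta(b)}\,\tau_k(u,b)$ with multiplicities $m_k$, where $P_\alpha$ is the binomial$(n,\alpha)$ mass function. For $\alpha=u/n$ and $\beta=b/n$, the square root is at least $1/(n+1)$.

Passing to a submatrix cannot increase singular values. Hence for $0<t\le1$,

$$\sum_km_k\tau_k(u,b)^t\le(n+1)\Big(\sup_{0\le r<1}g(r)^t(1+r^t)\Big)^n.$$

Since $\min\{1,x\}\le x^t$, Step 1 gives

$$s_\infty(\epsilon)\lesssim\epsilon^{-t}\Big(\sup_{0\le r<1}g(r)^t(1+r^t)\Big)^n.\tag{10}$$

*Step 3: part (a).* We have $-rg'(r)/g(r)=\delta(r)$. The derivative of $g(r)^t(1+r^t)$ therefore has the sign of $r^t/(1+r^t)-\delta(r)$, which is the sign of

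$$1-2r-r^{2-t}(2-r).\tag{11}$$

This expression decreases strictly from $1$ to $-2$ on $[0,1]$, so its unique root is the maximizer. For $t=1$, the root is $2-\sqrt3$ and the maximum is $2/\sqrt3$. This proves (a).

*Step 4: part (c).* At $t=0$, the root of (11) is $(3-\sqrt5)/2$. By the intermediate value theorem, each $r$ in the range of (c) is the root for some $t\in(0,1]$. For this $t$, we have $\delta:=\delta(r)=r^t/(1+r^t)<1/2$. At $\epsilon=(r^\delta g(r))^n$, the right side of (10) equals

$$\big((1+r^t)r^{-t\delta}\big)^n=2^{H(\delta)n}.$$

For the lower bound, choose $M$ with singular values $g(r)$ and $rg(r)$. Then $M^{\otimes n}$ has at least $\binom n{\lfloor\delta n\rfloor}$ singular values that are at least $\epsilon$.

Put $\ell=k(\epsilon/(n+1)^2)$, and delete the terms with $k\le\ell$ from every block. This changes the matrix by rank at most $(n+1)^2\binom n\ell$. Each of the $(n+1)^2$ blocks is left with operator norm below $\epsilon/(n+1)^2$, so the whole remainder has norm below $\epsilon$. Thus $\binom n{\lfloor\delta n\rfloor}\le(n+1)^2\binom n\ell$. By (6) and Theorem 3.1,

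$$2^{H(\delta)n}\lesssim\binom n\ell\lesssim\binom n{k(\epsilon)}\lesssim s_\infty(\epsilon)\lesssim2^{H(\delta)n}.$$

The continuous function $r^{\delta(r)}g(r)$ equals $2^{-0.5364\ldots}$ at $r=2-\sqrt3$ and $1/2$ at $r=(3-\sqrt5)/2$. So we have covered all $\epsilon\in(2^{-n},2^{-0.537n}]$. For $\epsilon\le2^{-n}$, we have $k(\epsilon)=\lfloor n/2\rfloor$, and Carathéodory's theorem matches the lower bound of Theorem 3.1.

*Step 5: part (b).* We use the following consequence of Buhrman et al. [3]. For $2^{-n}\le\eta\le1/3$, the OR function on $n$ bits is uniformly approximated within $\eta$ by a real polynomial of degree $O(\sqrt{n\log(1/\eta)})$.

Choose $\delta\in(0,1/2)$ with $H(\delta)\le\rho$. Each $J(\cdot,U)$ is one minus an OR of some coordinates of the indicator vector of $S$. So for some $c_1>0$ and all large $n$, it is uniformly within $2^{-c_1n}$ of a polynomial of degree at most $\delta n$ in that vector. These polynomials span a space of dimension at most $2^{H(\delta)n}$.

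Substituting them into (9) gives a matrix $L$ of rank at most $(n+1)2^{\rho n}$ whose entries are within $2^{1-c_1n}$ of those of $A$. Lemma B.1 with $\kappa=1/2$ and $B=2^{1-c_1n}$ gives, for $\epsilon\le2^{-\rho n}$,

$$s_\infty(\epsilon)\lesssim2^{\rho n}+2^{-2c_1n}\epsilon^{-2}\le\big(2^{-\rho n}+2^{-2c_1n}\big)\epsilon^{-2}.$$

Any $0<c<\min\{\rho,2c_1\}$ absorbs the polynomial factors for large $n$. ∎

## C Proofs for Section 4

*Proof of Corollary 4.1.* For (a), let $\ell=k(\epsilon)$. Since $\binom nk\theta_k^2\le\theta_0^2\le1$ for all $k$, we have $\binom n\ell\le\epsilon^{-2}$. This gives the upper bound and shows that $\ell=o(n)$.

Now take $k=\ell+1$ and $b=\lfloor n/2\rfloor$. Then

$$\binom nk\epsilon^2>\binom nk\theta_k^2\ge w_b^{2/q}\,W_k(k,b)=w_b^{2/q}\,\frac{\binom{n-2k}{b-k}}{\binom nb}\ge\frac{4^{-k}}{(n+1)^3}.$$

As $k=o(n)$ and $\binom nk\ge(n/k)^k$, we have $4^k=\binom nk^{o(1)}$. The lower bound follows from Theorem 3.1.

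For (b), Stirling's formula gives $-n^{-1}\log_2\theta_k=E_q(k/n)+o(1)$ uniformly in $k$. The function $E_q$ is continuous, with $E_q(0)=0$ and $E_q(1/2)=1$. Since $\binom nk\theta_k^2$ is non-increasing, $2E_q-H$ is non-decreasing, so $E_q$ is strictly increasing. Thus $k(2^{-\rho n})/n\to\delta$, and Theorem 3.1 applies. ∎

*Proof of Corollary 4.2.* Here $w_b=1$ for $b=n-\lceil n^{1-\gamma}\rceil$. Fix $k\ge1$ and let $n\to\infty$. On the one hand,

$$W_k(k,b)=\binom{n-2k}{b-k}\Big/\binom nb=(1+o(1))\,n^{-\gamma k}.$$

On the other hand, $\tau_0(u,b)\le(1-b/n)^k$ for $u\ge k$, so Lemma A.2(ii) gives $W_k(u,b)\le(1+o(1))\,n^{-\gamma k}$ uniformly in $u$. Hence

$$\theta_k^2=(1+o(1))\,k!\,n^{-(1+\gamma)k}.$$

Since $\theta_k$ is non-increasing, $k(n^{-t})$ is within one of $2t/(1+\gamma)$ for all large $n$. Theorem 3.1 completes the proof. ∎
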